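\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
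\newcommand{\bra}[1]{\langle #1|}

\title{A square-root law for detecting dissipation\\ with limited quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissipation of strength $\epsilon$ in an unknown $n$-qubit Lindbladian of strength $L$ can be detected in total evolution time $O(1/\epsilon)$. The known test divides this time into $O(L^2/\epsilon^2)$ queries, each followed by a control operation. We determine how many queries are needed when the tester cannot store a second copy of the system. For jump operators of constant locality, an arbitrary Hamiltonian, and any number of ancilla qubits between $\log_2(L/\epsilon)$ and $n-4\log_2(L/\epsilon)$, the answer is $\Theta(\sqrt{L/\epsilon})$. Our algorithm keeps the optimal evolution time. It interferes a random circuit with a delayed copy of itself, and with a single ancilla it uses $O((L/\epsilon)^{2/3})$ queries. Our lower bound allows arbitrary coherent control, adaptive measurements and unlimited evolution time. It rests on a general theorem: a tester whose memory is much smaller than the system cannot tell a random Hamiltonian on the system from one that also acts on a hidden environment.
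\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about a quantum device is whether it evolves as a closed system. For Markovian dynamics, this asks whether the Lindblad generator \cite{Lin,GKS} has a dissipative part. The difficulty is that weak dissipation must be recognized in the presence of a strong Hamiltonian that is itself unknown.

Cai \cite{Cai} showed that local dissipation of strength $\epsilon$ can be detected in total evolution time $O(1/\epsilon)$, which is optimal. Bao, Cai and Shang \cite{BCS} then found the optimal time for the tolerant problem. Evolution time, however, does not reflect the cost of the unknown Hamiltonian, since the same time is needed when there is no Hamiltonian at all. That cost appears in the number of \emph{queries}, that is, the number of times the experimenter interrupts the evolution. For a generator of strength $L$, the test of \cite{Cai} cancels the Hamiltonian with $O(L^2/\epsilon^2)$ random pulses. The alternative discussed in \cite{Cai} is a purity test. It requires coherent access to two copies of the system, which is a lot to ask when the coherence of one copy is what is being tested. This leads to the question:
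\begin{center}
\textit{How many queries does it take to detect dissipation without a second copy of the system?}
\end{center}

A natural guess is $L/\epsilon$. The Hamiltonian can scramble the system in time $1/L$, and its effect apparently has to be suppressed for time $1/\epsilon$. We show that the answer is $\sqrt{L/\epsilon}$. An optimal test suppresses the Hamiltonian during only a vanishing fraction of the experiment and lets the system scramble for the rest. The complexity does not improve as the memory grows from logarithmically many qubits to nearly the size of the system.

\subsection{Main results}

Let $\calL=-i[H,\cdot]+\calD$ be a time-independent Lindbladian on $n$ qubits with $\|\calL\|_\diamond\le L$. The Hamiltonian $H$ is arbitrary. Each jump operator acts on at most $k$ qubits, where $k\ge1$ is a constant, and the supports may overlap arbitrarily. A query applies $e^{t\calL}$ for a chosen $t\ge0$. The task is to distinguish $\calD=0$ from $\|\calD\|_F\ge\epsilon$, where $\|\cdot\|_F$ is the normalized Frobenius norm. The tester has $a$ ancilla qubits and unlimited classical memory, and may apply any quantum operation between queries. We assume throughout that $0<\epsilon\le L/4$.

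\begin{theorem}[Informal version of Theorem \ref{thm:upper}]
For every $a\ge1$, dissipation can be detected with total evolution time $O(1/\epsilon)$ and
\[
O\Big(\sqrt{L/\epsilon}+2^{-a/6}(L/\epsilon)^{2/3}\Big)
\]
queries. For $a=1$ the test uses only controlled Pauli gates and measurements of the ancilla.
\end{theorem}

\begin{theorem}[Informal version of Theorem \ref{thm:lower}]\label{thm:informal_lower}
Every tester with $a\ge0$ ancilla qubits needs
\[
\Omega\Big(\min\big\{\sqrt{L/\epsilon},\ 2^{(n-a)/8}\big\}\Big)
\]
queries, whatever its total evolution time. This holds even if the only possible dissipator is dephasing of one known qubit at a known rate.
\end{theorem}

\begin{corollary}
If $\log_2(L/\epsilon)\le a\le n-4\log_2(L/\epsilon)$, then the query complexity of detecting dissipation is $\Theta(\sqrt{L/\epsilon})$. One algorithm attains both this bound and the optimal evolution time.
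\end{corollary}

The upper limit on $a$ is sharp up to its logarithmic term, because with $n+1$ ancillas a two-copy purity test becomes possible (Remark \ref{rem:two_copy}).

Cai also asked whether the bound on $\|\calL\|_\diamond$ can be dropped. Letting $L\to\infty$ in Theorem \ref{thm:informal_lower} answers this for testers with limited memory. Without such a bound, a tester with $0.99n$ ancillas needs $2^{\Omega(n)}$ queries.

\subsection{Technical overview}

\paragraph{A delay line.}
Consider a circuit that alternates random Paulis with queries of duration $\Delta\gg1/L$. We run it in both branches of a control qubit, with one branch a single step behind the other. The $j$-th step of the circuit is then carried out by different queries in the two branches. Under Hamiltonian dynamics all queries apply the same unitary, so this makes no difference. A quantum jump, in contrast, strikes the two branches at different places in the circuit and destroys their interference. We show that $m$ steps act on the coherence as the $m$-th power of the Choi state of $e^{\Delta\calL}$. Consequently $m=O(1/(\epsilon\Delta))$ steps suffice.

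\paragraph{Creating the delay.}
To open and close the delay, one branch must be frozen for time $\Delta$ while the other evolves. Random pulses achieve this with $O(L^2\Delta^2)$ queries. We put the choice of Pauli frame in superposition on a small register, and reflect that register after each query. This needs only $O(L\Delta)$ queries. The total cost $L\Delta+1/(\epsilon\Delta)$ is smallest at $\Delta=1/\sqrt{L\epsilon}$.

\paragraph{A closed system looks open.}
For the lower bound, the first qubit selects one of two random Hamiltonians for the remaining qubits. We first show that the tester cannot notice if these Hamiltonians also act on a large hidden environment (Theorem \ref{thm:open}). We add one environment qubit at a time. Gaussian interpolation expresses the resulting change through out-of-time-order correlators. Each of them is small unless an entire system state can be carried past an erasure of the system, and the memory is too small for that.

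\paragraph{The environment keeps a record.}
An infinite environment is described by a free product of Hilbert spaces. It behaves like a stack that records which Hamiltonian has acted and for how long. Each query can blur the recorded durations by only $O(1/L)$. After $Q$ queries, the environment therefore knows the value of the first qubit during every query much longer than $Q/L$, and additional dephasing there has little effect. The time during which dephasing is visible is $O(Q\cdot Q/L)$, and it must reach $1/\epsilon$.

\subsection{Related work}

\paragraph{Testing and learning Lindbladians.}
The detection problem is due to Cai \cite{Cai}. Bao, Cai and Shang \cite{BCS} removed its bounded-degree assumption and solved the tolerant version. Their optimality results concern evolution time and explicitly leave aside queries and storage. Learning all coefficients of a Lindbladian to accuracy $\epsilon$ takes $\widetilde\Theta(L^2/\epsilon^2)$ experiments \cite{ACGRY,CY}. We are not aware of an earlier limited-memory test with $o(L/\epsilon)$ queries, or of a query lower bound for detection in terms of $L/\epsilon$.

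\paragraph{Memory lower bounds.}
Testing unitarity is exponentially hard if the system is measured after every query \cite{ACQ,CWLY}. Testing purity of states remains hard with a small memory that stays coherent \cite{AS}. These results do not cover our setting. Here the system itself stays coherent across queries, and short queries reveal a great deal about the Hamiltonian.

\paragraph{Interferometry and control.}
Interference of channels was studied by Oi \cite{Oi}. Powers of states and of Choi states have been accessed by controlled permutations of several system-sized registers \cite{Ekert,VCP}. Our delay line uses one such register and is similar in spirit to delayed self-heterodyne measurement of laser linewidths \cite{OKN}. Freezing one branch with controlled random Paulis is known as controlization \cite{DNSM,OKTM}. Zeno dynamics by unitary kicks is standard \cite{FLP}, as is the principle that leakage from a Zeno subspace need not accumulate \cite{Eternal}. The select-and-reflect circuit we use appears in Hamiltonian simulation \cite{DHMA}, with a quadratic cost. We obtain a linear cost by exhibiting an approximate eigenvector.

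\paragraph{Random matrices.}
Comparing Gaussian matrices with their free limits by interpolation and crossing terms is the method of \cite{CGP,BBvH}. Our addition is a bound on these terms that survives summation over all transcripts of an adaptive protocol. The stack is Voiculescu's free product space \cite{VDN}, and reading it as a record is reminiscent of path recording \cite{MH}. The replacement of a discrete spectrum by a continuous one adapts the idea of small-range distributions \cite{Zha}.

\subsection{Outlook}

\paragraph{The ends of the memory range.}
For a constant number $a\ge1$ of ancillas, our bounds place the exponent of $L/\epsilon$ between $1/2$ and $2/3$, and we do not know its value. We also do not determine the complexity for $a=0$ or for $n-4\log_2(L/\epsilon)<a\le n$.

\paragraph{Local Hamiltonians.}
As in \cite{Cai,BCS}, the Hamiltonian is unrestricted, and our hard instances are nonlocal. Fewer queries may suffice when $H$ is promised to be local.

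\paragraph{Tolerant testing.}
The delay line measures a decay exponent, so it may also be useful for estimating dissipation rates. The query complexity of the tolerant problem with limited memory remains open.

\section{Preliminaries}

The system register $\sS$ has dimension $d=2^n$. We write $\tau$ for the normalized trace and $\|\cdot\|$ for the operator norm or the norm of a vector. The symbol $\tau_\sX$ denotes the normalized partial trace over a register $\sX$, tensored with the identity on $\sX$. A uniformly random Pauli string $P$ satisfies
\begin{equation}\label{eq:twirl}
\EE_P[PAP]=\tau(A)I .
\end{equation}
Constants in upper bounds may depend on $k$.

\subsection{Superoperators}

Let $\ket\Phi$ be the normalized maximally entangled state. The Choi operator of a linear map $\calE$ is $J(\calE)=(\calE\otimes\mathrm{id})(\ket\Phi\bra\Phi)$. Viewing $\calE$ as a $d^2\times d^2$ matrix, we have $\bra\Phi J(\calE)\ket\Phi=\Tr(\calE)/d^2$, and we set $\|\calE\|_F^2=\Tr(\calE^\dagger\calE)/d^2$.

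For a channel $\calE$, diagonalizing $J(\calE)$ gives Kraus operators with
\begin{equation}\label{eq:kraus}
\tau(K_\alpha^\dagger K_{\alpha'})=\lambda_\alpha\delta_{\alpha\alpha'},
\end{equation}
where the $\lambda_\alpha$ are the nonzero eigenvalues of $J(\calE)$. We write $\lambda(\calE)$ for the largest one.

\subsection{Lindbladian dynamics}

The dissipator is
\[
\calD(\rho)=\sum_\alpha\Big(L_\alpha\rho L_\alpha^\dagger-\tfrac12\{L_\alpha^\dagger L_\alpha,\rho\}\Big).
\]
As in \cite{Cai,BCS}, the jump operators are traceless and each acts on at most $k$ qubits. Put
\[
\Gamma=\sum_\alpha\tau(L_\alpha^\dagger L_\alpha),\qquad \kappa=2^{k+1}.
\]
The map $\rho\mapsto A\rho B$ has trace $\Tr A\Tr B$. Its diamond norm and its normalized Frobenius norm are at most $\|A\|\|B\|$. Locality gives $\|L_\alpha\|^2\le2^k\tau(L_\alpha^\dagger L_\alpha)$. Hence
\begin{equation}\label{eq:gamma}
\Tr(\calD)=-d^2\Gamma,\qquad \|\calD\|_\diamond\le\kappa\Gamma,\qquad\|\calD\|_F\le\kappa\Gamma .
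\end{equation}
If $\calD=0$ and $\|\calL\|_\diamond\le L$, then any two eigenvalues of $H$ differ by at most $L$.

\subsection{Protocols with limited memory}

A protocol with $a$ ancillas acts on $\sS$ and on $a$ further qubits. It alternates arbitrary quantum instruments on these $n+a$ qubits with queries $e^{t\calL}$ on $\sS$. Each instrument has finitely many outcomes. The instruments and the durations may depend on all earlier outcomes. The protocol accepts or rejects according to the full list of outcomes $c$, called the \emph{transcript}. Thus only the qubits kept coherent during a query are counted.

In lower bounds we may assume that each outcome has a single Kraus operator, by refining the instruments. We may also assume that exactly $Q$ queries are made, by adding queries of duration zero.

\subsection{Probability and operator tools}

A \emph{GUE matrix} on a register $\sX$ of dimension $D$ is a centered Gaussian Hermitian matrix $G$ with $\EE[G_{ij}G_{kl}]=\delta_{il}\delta_{jk}/D$. It satisfies $\EE[GAG]=\tau_\sX(A)$, also when $A$ acts on further registers. We use the following known results.

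\begin{lemma}[Gaussian interpolation; see, e.g., \cite{BBvH}]\label{lem:gauss}
Let $f$ be smooth and bounded with bounded derivatives, and let $\partial_y$ denote the derivative in direction $y$. All random vectors below are centered Gaussian, and $g^0,g^1,y^0,y^1,g,g',y$ are independent.
\begin{enumerate}
\item[(a)] If $y^i$ has the law of $g^i$, and $g(u)=\sqrt{1-u}\,g^0+\sqrt u\,g^1$, then
\[
\EE f(g^1)-\EE f(g^0)=\frac12\int_0^1\EE\big[\partial_{y^1}^2f(g(u))-\partial_{y^0}^2f(g(u))\big]\,du .
\]
\item[(b)] If $g,g',y$ have the same law, and $g_v=vg+\sqrt{1-v^2}\,g'$, then
\[
\EE f(g,g)-\EE f(g,g')=\int_0^1\EE\big[\partial_{(y,0)}\partial_{(0,y)}f(g,g_v)\big]\,dv .
\]
\end{enumerate}
\end{lemma}

Unital subalgebras of an algebra with a state $\tau$ are \emph{free} if $\tau(x_1\cdots x_q)=0$ whenever each $x_i$ lies in one of them, each $\tau(x_i)=0$, and neighboring factors come from different subalgebras. We write $M_D$ for the algebra of $D\times D$ matrices.

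\begin{lemma}[Free probability \cite{Voi,VDN,NS}]\label{lem:free}
\leavevmode
\begin{enumerate}
\item[(a)] The value of $\tau$ on a product of elements of free subalgebras is a universal polynomial in its values on subproducts taken from a single subalgebra. Each factor occurs exactly once in each monomial.
\item[(b)] Let $G_0,G_1$ be independent GUE matrices on $\C^D\otimes\C^{D'}$, and let $D'\to\infty$. Consider a word in elements of $M_D\otimes I$ and bounded continuous functions of $G_0$ or $G_1$. Its expected normalized trace converges to the trace of the same word in $M_D,s_0,s_1$, where these three are free and $s_0,s_1$ are standard semicircular elements.
\item[(c)] Let $\calH_i$ be Hilbert spaces with unit vectors $\xi_i$, and put $\calH_i^\circ=\xi_i^\perp$. Define
\[
\calF=\C\Omega\oplus\bigoplus_{q\ge1}\ \bigoplus_{i_1,\dots,i_q}\calH_{i_q}^\circ\otimes\cdots\otimes\calH_{i_1}^\circ ,
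\]
where neighboring indices are distinct. Let $\calF_i$ be the sum of $\C\Omega$ and the summands with $i_q\neq i$. Identifying $\xi_i\otimes v$ with $v$ gives $\calF\cong\calH_i\otimes\calF_i$, so bounded operators on $\calH_i$ act on $\calF$. These algebras are free in the vector state of $\Omega$, which restricts to the vector state of $\xi_i$ on each.
\end{enumerate}
\end{lemma}

\begin{lemma}[Birman--Solomyak \cite{BS}]\label{lem:BS}
Let $A,B$ be self-adjoint operators, possibly unbounded, whose difference is Hilbert--Schmidt. If $f:\R\to\R$ is $C$-Lipschitz, then $\|f(A)-f(B)\|_{\mathrm{HS}}\le C\|A-B\|_{\mathrm{HS}}$.
\end{lemma}

We also use Markov's inequality: a real polynomial $p$ of degree at most $m$ satisfies $\max_{[0,1]}|p'|\le2m^2\max_{[0,1]}|p|$.

\section{A delay-line primitive}\label{sec:delay}

Let $\sC$ be a control qubit. The \emph{coherence} of a state $\rho$ on $\sC\sS$ is the operator $X=2\bra0\rho\ket1$ on $\sS$. Measuring $\sC$ in the basis $\ket\pm$ gives a sign with mean $\operatorname{Re}\Tr X$. Applying $A$ in branch $0$ and $B$ in branch $1$ maps $X$ to $AXB^\dagger$. An uncontrolled channel $\calE$ maps $X$ to $\calE(X)$.

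The \emph{delay line of length $m$} for a channel $\calE$ is the following circuit. Draw independent random Paulis $P_1,\dots,P_m$ and put $P_0=P_{m+1}=I$. For $j=1,\dots,m+1$, apply
\[
\ket0\bra0\otimes P_j+\ket1\bra1\otimes P_{j-1},
\]
and then, if $j\le m$, apply $\calE$ to $\sS$.

\begin{lemma}[Action of the delay line]\label{lem:delay}
On average over the Paulis, the delay line of length $m\ge1$ maps $X$ to $\calJ^m(X)$, where
\[
\calJ(X)=\sum_\alpha\tau(K_\alpha^\dagger X)K_\alpha .
\]
If $\calE$ is conjugation by a unitary $U$, then $\calJ^m(X)=\tau(U^\dagger X)U$. For every channel,
\[
\|\calJ^m(X)\|_1\le\lambda(\calE)^{m-1/2}\|X\|_1 .
\]
\end{lemma}

\begin{proof}
The Pauli $P_j$ multiplies the coherence on the left just before the $j$-th use of $\calE$, and on the right just after it. The circuit therefore composes the independent random maps $X\mapsto\calE(P_jX)P_j$. By \eqref{eq:twirl}, each has mean
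\[
\sum_\alpha K_\alpha\,\EE_P[PXK_\alpha^\dagger P]=\calJ(X).
\]
By \eqref{eq:kraus}, $\calJ^m(X)=\sum_\alpha\lambda_\alpha^{m-1}\tau(K_\alpha^\dagger X)K_\alpha$. This gives the unitary case. In general, $\|Y\|_1\le d\,\tau(Y^\dagger Y)^{1/2}$ gives
\[
\|\calJ^m(X)\|_1\le\lambda(\calE)^{m-1/2}\Big(\sum_\alpha|\Tr(K_\alpha^\dagger X)|^2\Big)^{1/2}.
\]
If $X=\ket u\bra v$ for unit vectors $u,v$, the last sum is at most $\sum_\alpha\|K_\alpha v\|^2=1$. The singular value decomposition and the triangle inequality give the bound for all $X$.
\end{proof}

We next show that dissipation lowers $\lambda(e^{t\calL})$ by an amount that does not depend on $H$.

\begin{lemma}[Decay of the top Choi eigenvalue]\label{lem:gap}
For every Hamiltonian and every $t\ge0$,
\[
\lambda(e^{t\calL})\le\exp\Big(-\frac14\min\Big\{\Gamma t,\frac1{2\kappa^2}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Assume $\Gamma>0$ and put $t_*=1/(2\kappa^2\Gamma)$.

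\paragraph{Short times.}
Let $\calU_t$ be conjugation by $e^{-iHt}$, and put $x=\kappa\Gamma t$. Duhamel's formula reads
\[
e^{t\calL}-\calU_t=\int_0^t\calU_{t-s}\,\calD\, e^{s\calL}\,ds .
\]
By \eqref{eq:gamma}, this map has diamond norm at most $x$. Replacing $e^{s\calL}$ by $\calU_s$ in the integral therefore changes it by at most $x^2/2$. Write $J(\calU_t)=\ket u\bra u$ and $Y=J(e^{t\calL}-\calU_t)$. Then $\|Y\|_1\le x$, and
\[
\bra uY\ket u\le\frac1{d^2}\int_0^t\Tr(\calU_{-s}\calD\,\calU_s)\,ds+\frac{x^2}2=-\Gamma t+\frac{x^2}2 .
\]
For $t\le t_*$ it follows that
\[
\lambda(e^{t\calL})^2\le\Tr\big(J(e^{t\calL})^2\big)=1+2\bra uY\ket u+\Tr Y^2\le1-2\Gamma t+2x^2\le e^{-\Gamma t}.
\]

\paragraph{Long times.}
It now suffices to prove $\lambda(\calE\circ\calE')^2\le\lambda(\calE')$ for all channels, and to take $\calE'=e^{t_*\calL}$. Let $K$ be a Kraus operator of $\calE\circ\calE'$ with $\tau(K^\dagger K)=\lambda(\calE\circ\calE')$. Write $K=W|K|$ with $W$ unitary, and let $\ket w=(W\otimes I)\ket\Phi$. Since $\|K\|\le1$,
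\[
\bra wJ(\calE\circ\calE')\ket w\ge\tau(|K|)^2\ge\lambda(\calE\circ\calE')^2 .
\]
On the other hand, $J(\calE')\le\lambda(\calE')I$ implies $J(\calE\circ\calE')\le\lambda(\calE')\,\calE(I)\otimes I$. Finally, $\bra w\calE(I)\otimes I\ket w=\tau(\calE(I))=1$.
\end{proof}

\section{Detecting dissipation with few queries}

\subsection{Freezing one branch}

Let $\sB$ be a register of $b\ge0$ qubits, and let $\ket+_\sB$ be its uniform superposition. A \emph{freezing block} for branch $\beta\in\{0,1\}$, with $N$ steps of duration $\eta$, is the following circuit. Prepare $\ket+_\sB$ and draw independent random Paulis $P^{(0)},\dots,P^{(b)}$ on $\sS$. Define
\[
P_j=P^{(0)}\prod_{i=1}^b\big(P^{(i)}\big)^{j_i},\qquad
W=\sum_{j\in\{0,1\}^b}\ket j\bra j\otimes P_j,\qquad
\Pi=\ket+\bra+_\sB\otimes I,\qquad R=2\Pi-I .
\]
Repeat $N$ times: apply $W$, query $e^{\eta\calL}$, and apply $RW^\dagger$. The gates $W$ and $RW^\dagger$ are applied only in branch $\beta$ of $\sC$, and the query is uncontrolled. At the end, discard $\sB$.

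\begin{lemma}[Freezing]\label{lem:freeze}
Suppose $\calD=0$, $L\eta\le1$ and $N^2\le2^b$. There is a number $f\in\C$ with $|f|\ge1-8L^2\eta^2$ such that, on average, the blocks for branches $1$ and $0$ act on the coherence as
\[
X\mapsto\bar f\,e^{-iHN\eta}X\qquad\text{and}\qquad X\mapsto f\,Xe^{iHN\eta},
\]
respectively. For arbitrary $\calL$, neither block increases $\|X\|_1$.
\end{lemma}

\begin{proof}
A block acts on the coherence by channels and by left and right multiplication with unitaries. This proves the last claim.

Now let $\calD=0$. For an operator $A$ on $\sS$ write $\hat A=W^\dagger(I\otimes A)W$, and put $u=e^{-iH\eta}$. The frozen branch undergoes $(R\hat u)^N$. The other branch undergoes $u^N$ and leaves $\sB$ in $\ket+$. So the two blocks act as $X\mapsto u^NXV^\dagger$ and $X\mapsto VXu^{-N}$, where
\[
V=\bra+(R\hat u)^N\ket+ .
\]
Up to irrelevant phases, multiplying every $P_j$ on the right by a fixed Pauli preserves their joint law. This operation conjugates $V$ by that Pauli. Hence $\EE V=fI$ for a scalar $f$.

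By the intermediate value theorem, there is an $E$ between the extreme eigenvalues of $H$ for which
\[
g=\tan\big(\eta(H-E)/2\big)
\]
is traceless. We have $\|g\|\le L\eta$. With $z=e^{-iE\eta}$, we also have $u(I+ig)=z(I-ig)$. Fix a unit vector $\phi$ on $\sS$, and set $v=\ket+\otimes\phi$ and $v'=(I+i\hat g)v$. Then
\[
R\hat u\,v'=zR(v-i\hat gv)=zv'-2iz\,\Pi\hat gv .
\]
Iterating this identity and using $\|v'-v\|\le\|g\|$ gives
\begin{equation}\label{eq:freeze}
\|(R\hat u)^Nv-z^Nv\|\le2\|g\|+2N\|\Pi\hat gv\| .
\end{equation}
Here $\Pi\hat gv=\ket+\otimes2^{-b}\sum_jP_j^\dagger gP_j\phi$. The summands are pairwise independent, and they have mean zero by \eqref{eq:twirl}. Thus $\EE\|\Pi\hat gv\|^2\le2^{-b}\|g\|^2$, and the left side of \eqref{eq:freeze} has mean square at most $16L^2\eta^2$. That mean square equals $2-2\operatorname{Re}(\bar z^Nf)$, which proves the bound on $|f|$.
\end{proof}

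\subsection{Detection algorithm}

The phase of $f$ is unknown. It cancels because the algorithm freezes each branch equally often.

\medskip\noindent
\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Algorithm description.}

\smallskip
\textit{Inputs:} access to $e^{t\calL}$; parameters $L,\epsilon,k$; ancilla budget $a\ge1$; failure probability $\delta$.

\smallskip
\textit{Parameters:} with $r=L/\epsilon$, set
\begin{gather*}
b=\min\{a-1,\lceil\log_2r\rceil\},\qquad N=\lfloor2^{b/2}\rfloor,\qquad B=\big\lceil(r/N^2)^{2/3}\big\rceil,\\
\eta=\frac1{8L\sqrt B},\qquad\Delta=BN\eta,\qquad m=1+\Big\lceil6\max\Big\{\frac\kappa{\epsilon\Delta},2\kappa^2\Big\}\Big\rceil .
\end{gather*}
\begin{enumerate}
\item Repeat $\lceil32\ln(1/\delta)\rceil$ times, with fresh randomness in every block and every delay line:
\begin{enumerate}
\item Prepare $\ket+$ on $\sC$ and any state $\rho$ on $\sS$.
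\item Apply $B$ freezing blocks for branch $1$.
\item Apply the delay line of length $m$ for $e^{\Delta\calL}$.
\item Apply $B$ freezing blocks for branch $0$.
\item Measure $\sC$ in the basis $\ket\pm$ and record the sign.
\end{enumerate}
\item Accept if the average sign exceeds $1/2$. Otherwise report dissipation.
\end{enumerate}
\end{minipage}}
\medskip

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\calL$ have $k$-local jump operators and $\|\calL\|_\diamond\le L$, and let $\delta\le1/3$. With probability at least $1-\delta$, the algorithm accepts if $\calD=0$ and rejects if $\|\calD\|_F\ge\epsilon$. It uses at most $a$ ancillas, total evolution time $O(\epsilon^{-1}\log(1/\delta))$, and
\[
O\Big(\big(\sqrt{L/\epsilon}+2^{-a/6}(L/\epsilon)^{2/3}\big)\log(1/\delta)\Big)
\]
queries.
\end{theorem}

\begin{proof}
Suppose first that $\calD=0$, and let $U=e^{-iH\Delta}$. By Lemmas \ref{lem:freeze} and \ref{lem:delay}, steps (b), (c) and (d) transform the average coherence as
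\[
\rho\ \longmapsto\ \bar f^{B}U\rho\ \longmapsto\ \bar f^{B}U/d\ \longmapsto\ |f|^{2B}I/d .
\]
The mean sign is $|f|^{2B}\ge1-16BL^2\eta^2=3/4$.

Suppose next that $\|\calD\|_F\ge\epsilon$. Then $\Gamma\ge\epsilon/\kappa$ by \eqref{eq:gamma}. By Lemmas \ref{lem:freeze}, \ref{lem:delay} and \ref{lem:gap}, the mean sign is at most
\[
\lambda(e^{\Delta\calL})^{m-1/2}\le e^{-3/2}<1/4 .
\]
In both cases Hoeffding's inequality bounds the error probability by $\delta$.

The algorithm uses $b+1\le a$ ancillas. One repetition makes $2BN+m$ queries and takes time $(m+2)\Delta$. Since $N^2\le2r$, we have $B=\Theta((r/N^2)^{2/3})$. Therefore
\[
BN=\Theta\big(r^{2/3}N^{-1/3}\big),\qquad\frac1{\epsilon\Delta}=\frac{8r}{N\sqrt B}=\Theta\big(r^{2/3}N^{-1/3}\big).
\]
The second quantity is $\Omega(1)$, so $m=O(1/(\epsilon\Delta))$ and $(m+2)\Delta=O(1/\epsilon)$. The query bound follows from $N=\Theta(\min\{2^{a/2},\sqrt r\})$.
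\end{proof}

\begin{remark}\label{rem:two_copy}
With $n+1$ ancillas, the purity test proposed in \cite{Cai} can be run as follows. Take a control qubit in $\ket+$ and two maximally mixed $n$-qubit registers. Using controlled swaps, send each register through one query, in opposite orders in the two branches. The mean sign is $\sum_\alpha\lambda_\alpha^2$, which equals $1$ if $\calD=0$ and is always at most $\lambda(e^{t\calL})$. By Lemma \ref{lem:gap} with $t=1/\epsilon$, a constant number of repetitions suffices. The lower bound below must therefore use the restriction on memory.
\end{remark}

\section{A matching lower bound}

\subsection{The hard instances}\label{sec:instance}

Let $n\ge2$. Let $\sX$ consist of the last $n-1$ system qubits, and let $\sM$ consist of the first system qubit together with the ancillas. Their dimensions are $D=2^{n-1}$ and $K=2^{a+1}$. Let $\Pi_0,\Pi_1$ be the basis projectors of the first qubit, and let $Z=\Pi_0-\Pi_1$.

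Put $w=L/4$, and define
\[
\varphi(E)=w^{-1/2}\cos\frac{\pi E}{2w}\quad\text{for }|E|\le w,\qquad\varphi(E)=0\quad\text{otherwise}.
\]
Let $\mu$ be the probability measure with density $\varphi^2$. Let $\Lambda$ be a diagonal matrix on $\sX$ with independent entries of law $\mu$. Let $G_0,G_1$ be independent GUE matrices on $\sX$. Let $2\theta\approx3.83$ be the first positive zero of the Bessel function $J_1$. The random Hamiltonian is
\begin{equation}\label{eq:H}
H=\sum_{\beta\in\{0,1\}}\Pi_\beta\otimes e^{i\theta G_\beta}\Lambda\,e^{-i\theta G_\beta}.
\end{equation}
The two hypotheses are
\[
\calL_0(\rho)=-i[H,\rho],\qquad\calL_1(\rho)=-i[H,\rho]+\epsilon(Z\rho Z-\rho).
\]
Both generators have diamond norm at most $2w+2\epsilon\le L$. The dissipator of $\calL_1$ has normalized Frobenius norm $\sqrt2\,\epsilon$.

Since $Z$ commutes with $H$, a query $e^{t\calL_1}$ equals $e^{t\calL_0}$ followed by $Z$ with probability
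\begin{equation}\label{eq:flip}
(1-e^{-2\epsilon t})/2\le\epsilon t .
\end{equation}
Running a protocol on $\calL_1$ is thus the same as running, on $\calL_0$, a modified protocol that performs these flips itself. We call it the \emph{dephased protocol}.

\subsection{Adding a hidden environment}

In this subsection $\sX$ and $\sM$ are arbitrary registers of dimensions $D$ and $K$. Fix an adaptive sequence of instruments on $\sX\sM$. A \emph{run} assigns to each transcript $c$ the product $V_c$ of its Kraus operators, interleaved with contractions on $\sX\sM$ that do not depend on $c$.

\begin{lemma}[Crossing terms]\label{lem:cross}
Let $V_c,V_c'$ be two runs of the same instruments, and let $\psi$ be a unit vector on $\sX\sM$. Let $Y_1,Y_2$ be independent GUE matrices on $\sX$. Form $O_c$ by inserting the factors $Y_1,Y_2,Y_1,Y_2$, in this order, into the product $V_c'^\dagger V_c$, at positions that do not depend on $c$. Then
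\[
\sum_c\big|\EE\bra\psi O_c\ket\psi\big|\le\sqrt{K/D}.
\]
\end{lemma}

\begin{proof}
For $i=1,2$, add registers $\sR_i,\sR_i'$ of dimension $D$ in the state $\Phi$. Let $S_i$ swap $\sX$ with $\sR_i$. If $A$ does not act on $\sR_i\sR_i'$, expanding $S_i$ in matrix units gives
\[
\bra\Phi S_iAS_i\ket\Phi=\tau_\sX(A)=\EE[Y_iAY_i].
\]
Hence $\EE\bra\psi O_c\ket\psi=\langle v_c',v_c\rangle$, where $v_c,v_c'$ are obtained by applying the two runs to $\psi\otimes\Phi\otimes\Phi$, with $S_i$ in place of $Y_i$.

We use two facts about the unnormalized intermediate vectors of a run. First, their squared norms, summed over the outcomes so far, never increase. This remains true after applying a projector that depends only on past outcomes and commutes with all later steps. Second, just after the first use of $S_i$, each of them has the form $\Phi_{\sX\sR_i'}\otimes\chi$.

\paragraph{One run contains at least three swaps.}
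By symmetry, assume that it is $v_c$ and that its first three swaps are $S_1,S_2,S_1$. Then $v_c'$ has the factor $\Phi_{\sR_1\sR_1'}$, and nothing acts on $\sR_1\sR_1'$ in $v_c$ after the third swap. Let $P$ project $\sX\sR_1'$ onto $\Phi$. By Cauchy--Schwarz,
\[
\Big(\sum_c|\langle v_c',v_c\rangle|\Big)^2\le\sum_v\|Pv\|^2,
\]
where $v$ ranges over the intermediate vectors just before the third swap.

Just after the second swap, each vector has the form $\Phi_{\sX\sR_2'}\otimes\chi$. Its Schmidt rank between $\sX\sM\sR_2'$ and $\sR_1\sR_1'\sR_2$ is therefore at most $K$. Operators on $\sX\sM$ do not increase this rank, so the same bound holds for $v$. Expand $v$ in a product basis of the registers other than $\sX\sR_1'$. Each component is a vector on $\sX\sR_1'$ of Schmidt rank at most $K$. Its squared overlap with $\Phi$ is at most $K/D$ times its squared norm. Thus $\sum_v\|Pv\|^2\le K/D$.

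\paragraph{Each run contains two swaps.}
The runs apply the swaps in opposite orders. By symmetry, assume that $v_c$ applies $S_1$ and then $S_2$, and that its second swap is preceded by at least as many instruments as the second swap of $v_c'$.

Just after its second swap, the run $v_c'$ is in a state $\Phi_{\sX\sR_1'}\otimes\chi'$, with $\chi'$ on $\sM\sR_1\sR_2\sR_2'$. Let $P_c$ project onto the support of the marginal of $\chi'$ on $\sR_1\sR_2\sR_2'$. It has rank at most $K$ and depends only on the outcomes up to that point. Later steps do not touch these registers, so $P_cv_c'=v_c'$.

Just after its own second swap, the run $v_c$ is in a state $v=\Phi_{\sX\sR_2'}\otimes\chi$. The marginal of $v$ on $\sR_1\sR_2\sR_2'$ has the form $\rho\otimes I/D$, with $\Tr\rho=\|v\|^2$. Hence $\|P_cv\|^2\le(K/D)\|v\|^2$. At this point $P_c$ is already determined, and it commutes with all later steps. So $\sum_c\|P_cv_c\|^2\le K/D$, and Cauchy--Schwarz completes the proof.
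\end{proof}

A \emph{Gaussian circuit} is an adaptive sequence of instruments on $\sX\sM$, interleaved with gates $\exp(iC\otimes G_\beta)$. Here $C$ is Hermitian on $\sM$ and $\beta\in\{0,1\}$. The positions of these gates and their parameters $C,\beta$ are fixed in advance. The \emph{weight} $T$ is the sum of $\|C\|$ over all gates. Controlled and inverse evolutions are included in this definition.

\begin{theorem}[A closed system looks open]\label{thm:open}
Fix a Gaussian circuit of weight $T$ and its initial state. Let $p_h$ be its average acceptance probability when $G_0,G_1$ are independent GUE matrices on $\sX$ together with $h$ environment qubits. The environment starts maximally mixed, and the instruments do not act on it. Then for every $h\ge0$,
\[
|p_h-p_0|\le20\,T^4\sqrt{K/D}.
\]
\end{theorem}

\begin{proof}
It suffices to prove
\begin{equation}\label{eq:one_qubit}
|p_1-p_0|\le4T^4\sqrt{2K/D}.
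\end{equation}
Indeed, we may regard $h$ environment qubits as part of $\sX$. Then \eqref{eq:one_qubit} bounds $|p_{h+1}-p_h|$ with $2^hD$ in place of $D$. These bounds form a geometric series, and $4\sqrt2/(1-2^{-1/2})<20$.

Let $\sE$ be the single environment qubit. Let $G^0$ be a pair of independent GUE matrices on $\sX$, each tensored with $I_\sE$. Let $G^1$ be an independent pair on $\sX\sE$. By linearity, it suffices to compare these two choices for a pure initial state $\psi$ on $\sX\sM\sE$. The acceptance probability is
\[
p(G)=\sum_{c\text{ accepting}}\bra\psi W_c(G)^\dagger W_c(G)\ket\psi,
\]
where $W_c$ is the product of all operators along $c$. We apply Lemma \ref{lem:gauss}(a) and bound its integrand at $G=\sqrt{1-u}\,G^0+\sqrt u\,G^1$.

\paragraph{First pair of insertions.}
View each gate as evolution for time $\|C\|$ under $\hat C\otimes G_\beta$, where $\hat C=C/\|C\|$. The gates in $W_c^\dagger W_c$ then fill a time interval of length $2T$. By Duhamel's formula, $\frac12\partial_Y^2(W_c^\dagger W_c)$ is an integral over pairs of points $s<s'$ in this interval, with a factor $\pm i\hat C\otimes Y_\beta$ inserted at each point. The set of pairs has area $2T^2$. Pairs with different labels $\beta$ vanish on average over $Y$.

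Fix a pair with equal labels. Let $B_c(G)$ be the part of the product between the two points. Let $A_c(G)$ and $A_c'(G)$ be the outer parts, including the factors $\pm i\hat C$. Averaging over $Y$ replaces $B_c$ by $\tau_{\sX\sE}(B_c)$ if $Y$ has the law of $G^1$, and by $\tau_\sX(B_c)$ if $Y$ has the law of $G^0$. The pair therefore contributes $\sum_{c\text{ accepting}}\EE f_c(G,G)$, where
\[
f_c(G,G')=\bra\psi A_c(G)\,\big[(\tau_{\sX\sE}-\tau_\sX)B_c(G')\big]\,A_c'(G)\ket\psi .
\]

\paragraph{Second pair of insertions.}
The law of $G$ is invariant under conjugation by unitaries on $\sE$, and the Kraus operators commute with these unitaries. Hence $\EE B_c(G)$ acts as the identity on $\sE$, and $\tau_{\sX\sE}-\tau_\sX$ annihilates it. So $\EE f_c(G,G')=0$ when $G'$ is an independent copy of $G$.

Lemma \ref{lem:gauss}(b) now expresses $\EE f_c(G,G)$ through two further insertions of an independent copy $Y'$ of $G$. One lies between $s$ and $s'$, and the other lies outside. Their positions range over a set of area $(s'-s)(2T-s'+s)\le T^2$. Write each of $\tau_{\sX\sE}$ and $\tau_\sX$ again as an average over $Y$. We obtain two terms, and in each of them the insertions of $Y$ and $Y'$ alternate.

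\paragraph{Bounding the terms.}
The second moments of a GUE matrix on $\sX\sE$ equal those of $Y_1\otimes P$, where $Y_1$ is GUE on $\sX$ and $P$ is a uniformly random Pauli on $\sE$. Thus the second moments of each component of $G^0$, $G^1$ and $G$ are convex combinations of those of $Y_1\otimes P$ with $P$ fixed. Condition on these Paulis and on the matrices that appear in the gates. Each term that does not vanish then has the form in Lemma \ref{lem:cross}, with memory $\sM\sE$ of dimension $2K$. Its sum over accepting transcripts is at most $\sqrt{2K/D}$ in absolute value. The total is at most $2T^2\cdot T^2\cdot2\sqrt{2K/D}$, which is \eqref{eq:one_qubit}.
\end{proof}

\subsection{Passing to the free limit}

We return to the registers of Section \ref{sec:instance} and fix a protocol with $Q$ queries. We may assume that $\sX$ starts maximally mixed and $\sM$ starts in $\ket0$, since the first instrument can prepare any state.

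Let $\nu$ be a probability measure on $[-w,w]$. Take a tracial von Neumann algebra containing $M_D$ and two self-adjoint elements $h_0,h_1$ of law $\nu$, with these three free. The \emph{free model} replaces a query of duration $t$ by $\sum_\beta\Pi_\beta\otimes e^{-ith_\beta}$. Let $W_c$ be the product of the queries and Kraus operators along $c$, and define
\[
\mathsf P(\nu)=\sum_{c\text{ accepting}}\tau\big(\bra0W_c^\dagger W_c\ket0_\sM\big).
\]
This lies in $[0,1]$, because $\sum_cW_c^\dagger W_c=I$.

\begin{lemma}[Reduction to the free model]\label{lem:limit}
The acceptance probability on $\calL_0$, averaged over the Hamiltonian \eqref{eq:H}, differs from $\mathsf P(\mu)$ by at most $2\cdot10^5\,Q^4\,2^{-(n-a)/2}$.
\end{lemma}

\begin{proof}
First fix $\Lambda$, and let $\nu_\Lambda$ be the empirical distribution of its entries. We have
\[
e^{-itH}=Ve^{-it\Lambda}V^\dagger,\qquad V=e^{i\theta\Pi_0\otimes G_0}e^{i\theta\Pi_1\otimes G_1}.
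\]
The factor $e^{-it\Lambda}$ is an instrument with one outcome. The protocol is thus a Gaussian circuit of weight $4\theta Q<8Q$, however long its queries are.

Apply Theorem \ref{thm:open} and let the environment grow. By Lemma \ref{lem:free}(b), the matrices $e^{i\theta G_\beta}$ are replaced by $v_\beta=e^{i\theta s_\beta}$. These satisfy $\tau(v_\beta)=\tau(v_\beta^\dagger)=J_1(2\theta)/\theta=0$. Consider an alternating product of traceless elements of $M_D$, $v_0M_Dv_0^\dagger$ and $v_1M_Dv_1^\dagger$. Written out, it is an alternating product of traceless elements of $M_D$ and of the algebras of $s_0$ and $s_1$, so its trace vanishes. Hence $M_D$, $v_0\Lambda v_0^\dagger$ and $v_1\Lambda v_1^\dagger$ are free, and the limiting acceptance probability is $\mathsf P(\nu_\Lambda)$. The error so far is at most
\[
20(8Q)^4\sqrt{K/D}=163840\,Q^4\,2^{-(n-a)/2}.
\]

It remains to compare $\EE\,\mathsf P(\nu_\Lambda)$ with $\mathsf P(\mu)$. By Lemma \ref{lem:free}(a), $\mathsf P(\nu)$ is a polynomial of degree at most $2Q$ in finitely many integrals against $\nu$. For probability measures $\nu,\nu'$, the function $s\mapsto\mathsf P((1-s)\nu+s\nu')$ is therefore a polynomial of degree at most $2Q$ that maps $[0,1]$ into itself. Two applications of Markov's inequality bound its second derivative by $2(2Q)^4$.

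Replace the $D$ point masses in $\nu_\Lambda$ by $\mu$, one at a time. Each step compares two such polynomials at $s=1/D$. They have the same $\nu$, while $\nu'$ is either $\mu$ or the point mass at a fresh sample from $\mu$. Their values at $s=0$ agree, and so do their first derivatives on average over the sample. By Taylor's theorem, the step changes the expectation by at most $2(2Q)^4/D^2$. The total change is at most $32Q^4/D\le64\,Q^4\,2^{-(n-a)/2}$.
\end{proof}

\subsection{The record kept by the environment}

We realize the free model for $\nu=\mu$ on the space $\calF$ of Lemma \ref{lem:free}(c), with three types $i\in\{*,0,1\}$.
\begin{itemize}
\item $\calH_*$ is $M_D$ with inner product $\tau(A^\dagger B)$ and $\xi_*=I$. The algebra $M_D$ acts by left multiplication.
\item $\calH_0$ and $\calH_1$ are copies of $L^2(\R)$, with the unit vector $\xi(x)=(2\pi)^{-1/2}\int e^{iEx}\varphi(E)\,dE$. We represent $e^{-ith_\beta}$ by the translation $U_\beta(t):\psi(x)\mapsto\psi(x-t)$ on $\calH_\beta$.
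\end{itemize}
Since $\langle\xi,U_\beta(t)\xi\rangle=\int e^{-itE}d\mu(E)$, parts (a) and (c) of Lemma \ref{lem:free} give
\[
\mathsf P(\mu)=\sum_{c\text{ accepting}}\big\|W_c(\ket0_\sM\otimes\Omega)\big\|^2 .
\]

Let $\hat x$ be the position operator on $L^2(\R)$. The vector $\xi$ is even, so $\langle\xi,\hat x\xi\rangle=0$. By Plancherel's theorem,
\[
\sigma:=\|\hat x\xi\|=\|\varphi'\|_{L^2}=\frac\pi{2w}=\frac{2\pi}L .
\]
Define the self-adjoint operator $x^\circ=\hat x-\ket\xi\bra{\hat x\xi}-\ket{\hat x\xi}\bra\xi$. Then
\begin{equation}\label{eq:rank_two}
x^\circ\xi=0,\qquad\|\hat x-x^\circ\|_{\mathrm{HS}}=\sqrt2\,\sigma .
\end{equation}
In particular, $x^\circ$ restricts to a self-adjoint operator on $\xi^\perp$.

A \emph{stack} is a finite list $\omega=((i_1,x_1),\dots,(i_q,x_q))$ of letters. Each letter has a type and a real length, which may be negative. We write $\omega\cdot(i,x)$ for the stack with one more letter on top.

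On the summand $\calH_{i_q}^\circ\otimes\cdots\otimes\calH_{i_1}^\circ$ of $\calF$, define the length of a tensor factor to be $x^\circ$ if its type is $0$ or $1$, and zero if its type is $*$. These operators commute. Every real Borel function of stacks thus defines a self-adjoint operator on $\calF$, which we denote by the same symbol. The vector $\Omega$ corresponds to the empty stack.

Call a nonnegative Borel function $F$ of stacks a \emph{potential} if $F(\omega\cdot(i,0))=F(\omega)$ and $x\mapsto F(\omega\cdot(i,x))$ is $3$-Lipschitz, for all $\omega$ and $i$.

\begin{lemma}[One query]\label{lem:step}
Every potential commutes with the action of $M_D$. Moreover, fix $\beta\in\{0,1\}$ and $t\ge0$, and let $F,F'$ be potentials with
\begin{equation}\label{eq:monotone}
F'(\omega\cdot(\beta,x+t))\le F(\omega\cdot(\beta,x))\qquad\text{for all }\omega,x .
\end{equation}
Then $\|F'U_\beta(t)v\|\le\|Fv\|+9\sigma\|v\|$ for every $v$ in the domain of $F$.
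\end{lemma}

\begin{proof}
Letters of type $*$ have length zero. Under $\calF\cong\calH_*\otimes\calF_*$, a potential therefore acts only on the second factor. This proves the first claim.

For the second claim we may assume that $F$ and $F'$ are bounded, by truncating both at the same level and using monotone convergence. Write $\calF\cong\calH_\beta\otimes\calF_\beta$ and diagonalize the lengths on $\calF_\beta$. For a stack $\omega$ in their joint spectrum, put $f(x)=F(\omega\cdot(\beta,x))$ and $g(x)=F'(\omega\cdot(\beta,x))$. Since $x^\circ\xi=0$ and $f(0)=F(\omega)$, the operator $F$ acts on the fiber over $\omega$ as $f(x^\circ)$. Likewise, $F'$ acts as $g(x^\circ)$.

By Lemma \ref{lem:BS} and \eqref{eq:rank_two}, replacing $x^\circ$ by $\hat x$ changes either operator by at most $3\sqrt2\,\sigma$ in norm. On each fiber, \eqref{eq:monotone} then gives
\begin{align*}
\|g(x^\circ)U_\beta(t)v\|&\le\|g(\hat x+t)v\|+3\sqrt2\,\sigma\|v\|\\
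&\le\|f(\hat x)v\|+3\sqrt2\,\sigma\|v\|\le\|f(x^\circ)v\|+6\sqrt2\,\sigma\|v\| .
\end{align*}
Minkowski's inequality over the fibers completes the proof, since $6\sqrt2<9$.
\end{proof}

The next lemma says that the stack remembers the value of the first qubit during any long query, whatever the protocol does afterwards.

\begin{lemma}[Loss of interference]\label{lem:record}
Fix a protocol with $Q$ queries in the free model, and an index $j\le Q$. Let $t_j(c)$ be the duration of query $j$ along the transcript $c$. Let $\Psi_c^\beta$ be the final unnormalized vector along $c$ when $\Pi_\beta$ is inserted just before query $j$. Then
\[
\sum_ct_j(c)\,\big|\langle\Psi_c^0,\Psi_c^1\rangle\big|\le9\sigma Q .
\]
\end{lemma}

\begin{proof}
For a stack with $q$ letters, define the heights $\ell_0=0$ and $\ell_p=x_1+\dots+x_p$, and write $\ell=\ell_q$. Give the types the signs $z_0=1$, $z_1=-1$ and $z_*=0$. We use one family of potentials before query $j$ and another from then on. Both are indexed by the evolution time $s\ge0$ elapsed so far.

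\paragraph{Before query $j$.}
Let
\[
A_s=\sum_{p=1}^q\big|(\ell_p-s)_+-(\ell_{p-1}-s)_+\big|,\qquad F_s^-=A_s+2|\ell-s| .
\]
Thus $A_s$ is the distance traveled above level $s$ by the path $\ell_0,\dots,\ell_q$, and $F_s^-$ is a potential.

Suppose that the top length and $s$ both increase by $t\ge0$. The term $|\ell-s|$ does not change. Raising the level from $s$ to $s+t$ lowers $A$ by the distance traveled inside $[s,s+t]$. The path runs from $0\le s$ to $\ell$, so this distance is at least $(\ell-s)_+-(\ell-s-t)_+$. Moving the endpoint from $\ell$ to $\ell+t$ then raises $A_{s+t}$ by at most the same amount. So the pair $(F,F')=(F_s^-,F_{s+t}^-)$ satisfies \eqref{eq:monotone} for both types.

\paragraph{From query $j$ on.}
The outcomes before query $j$ determine its starting time $s_j$ and its duration $t_j$. Let $\chi$ be the indicator function of $[s_j,s_j+t_j]$. Using oriented integrals, define
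\[
y=\sum_{p=1}^qz_{i_p}\int_{\ell_{p-1}}^{\ell_p}\chi,\qquad
F_s^\beta=\Big|y-z_\beta\int_0^s\chi\Big|+\int_0^\infty|\chi(\ell+u)-\chi(s+u)|\,du .
\]
The two terms of $F_s^\beta$ are $1$-Lipschitz and $2$-Lipschitz in the top length, so $F_s^\beta$ is a potential. At $s=s_j$ they are at most $A_{s_j}$ and $2|\ell-s_j|$. Hence
\begin{equation}\label{eq:switch}
F_{s_j}^\beta\le F_{s_j}^- .
\end{equation}

Suppose that the top letter has type $\beta'$, and that its length and $s$ both increase by $t$. The second term of $F_s^\beta$ decreases by exactly $\int_0^t|\chi(\ell+u)-\chi(s+u)|\,du$. The expression inside the first term changes by
\[
\int_0^t\big(z_{\beta'}\chi(\ell+u)-z_\beta\chi(s+u)\big)\,du .
\]
The absolute value of this change is at most that decrease if $\beta'=\beta$, and also if $s\ge s_j+t_j$. So $(F_s^\beta,F_{s+t}^\beta)$ satisfies \eqref{eq:monotone} for type $\beta$ during query $j$, and for both types afterwards.

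\paragraph{Following the protocol.}
Fix $\beta$. At each stage, apply the current potential to each intermediate vector, and take the $\ell^2$ norm over the outcomes so far. This quantity starts at zero, because $F_0^-\Omega=0$.

An instrument leaves it unchanged, because the potential depends only on earlier outcomes and commutes with the Kraus operators. Inserting $\Pi_\beta$ and switching potentials does not increase it, by \eqref{eq:switch}. A query acts as $U_0(t)$ and $U_1(t)$ on the two orthogonal branches of the first qubit, and only branch $\beta$ is present during query $j$. By Lemma \ref{lem:step} and Minkowski's inequality, each query increases the quantity by at most $9\sigma$.

At the end $s\ge s_j+t_j$, so $F_s^\beta\ge|y-z_\beta t_j|$. Writing $y_c$ to show the dependence on the transcript, we obtain
\[
\Big(\sum_c\big\|(y_c-z_\beta t_j(c))\Psi_c^\beta\big\|^2\Big)^{1/2}\le9\sigma Q .
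\]
Since $y_c$ is self-adjoint,
\[
2t_j(c)\langle\Psi_c^0,\Psi_c^1\rangle=\big\langle\Psi_c^0,(y_c+t_j(c))\Psi_c^1\big\rangle-\big\langle(y_c-t_j(c))\Psi_c^0,\Psi_c^1\big\rangle .
\]
The lemma follows from Cauchy--Schwarz and $\sum_c\|\Psi_c^\beta\|^2\le1$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, $a\ge0$ and $0<\epsilon\le L/4$. For every protocol with $a$ ancillas and $Q$ queries, the average acceptance probabilities on $\calL_0$ and $\calL_1$ differ by at most
\[
227\,\frac{\epsilon Q^2}L+4\cdot10^5\,\frac{Q^4}{2^{(n-a)/2}} .
\]
Consequently, a protocol that distinguishes $\calD=0$ from $\|\calD\|_F\ge\epsilon$ with success probability $2/3$, for all $\calL$ with $\|\calL\|_\diamond\le L$ and $1$-local jump operators, has
\[
Q=\Omega\Big(\min\big\{\sqrt{L/\epsilon},\ 2^{(n-a)/8}\big\}\Big).
\]
\end{theorem}

\begin{proof}
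Apply Lemma \ref{lem:limit} to the protocol and to its dephased version. This accounts for the second term. It remains to compare the two protocols in the free model.

For $0\le j\le Q$, let $\mathsf P_j$ be the acceptance probability in the free model when the random flips \eqref{eq:flip} are performed after the first $j$ queries only. To compare $\mathsf P_{j-1}$ and $\mathsf P_j$, treat the first $j-1$ flips as part of the protocol, and define $\Psi_c^\beta$ as in Lemma \ref{lem:record}. Without a flip after query $j$, the final vector is $\Psi_c^0+\Psi_c^1$. With a flip, it is $\Psi_c^0-\Psi_c^1$. Their squared norms differ by at most $4|\langle\Psi_c^0,\Psi_c^1\rangle|$. By \eqref{eq:flip} and Lemma \ref{lem:record},
\[
|\mathsf P_j-\mathsf P_{j-1}|\le4\epsilon\sum_ct_j(c)\,\big|\langle\Psi_c^0,\Psi_c^1\rangle\big|\le36\,\epsilon\sigma Q .
\]
Summing over $j$ gives $|\mathsf P_Q-\mathsf P_0|\le72\pi\,\epsilon Q^2/L\le227\,\epsilon Q^2/L$.

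For a protocol that succeeds with probability $2/3$, the two average acceptance probabilities differ by at least $1/3$. One of the two terms is then at least $1/6$, which gives the bound on $Q$.
\end{proof}

\end{document}
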